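# What the Interface Sees in Dual-Primal Domain Decomposition for the Total Variation Minimization

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

The model of Rudin *et al.* [11] restores a noisy image $f$ by solving

$$\min_u\left\{\frac\lambda2\int_\Omega (u-f)^2\,dx+\int_\Omega|\nabla u|\,dx\right\}.\tag{1}$$

For its finite difference form on $N\times N$ pixels, Lee and Nam [6, 7] gave a block Gauss-Seidel and a relaxed block Jacobi algorithm. In both, a subdomain receives a correction of its data on the interface, denoises the corrected image, and returns a new correction. See also Hintermüller and Langer [5]. Later, Lee and Park [8] proved the energy rate $O(1/n)$ for the relaxed block Jacobi method and accelerated it to $O(1/n^2)$.

These works study how the interface data converge. We ask what they contain: *how much of the image inside a subdomain can be seen from its interface?* For a linear model the answer is static condensation. However wide the subdomain is, its data act on an interface of $N$ pixels through only $N$ numbers. The same holds locally for the anisotropic total variation.

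In this paper, we answer the question for the isotropic total variation with forward differences. Call a level set of the local solution a facet, and link three facets when they meet in one difference stencil.

* For every $\lambda$ and almost every local datum, the response to small interface corrections depends locally on exactly the means of the facets that chains of links join to the interface. If $m$ facets are joined to a given pixel, then the response of that single pixel and its first $m-1$ derivatives locally determine all $m$ means (Theorem 1). Exact condensation can therefore need as many numbers as the subdomain has pixels.
* Consider two subdomains and images whose adjacent pixels differ by more than $8/\lambda$. For almost every such image, finitely many messages of one unmodified run of either algorithm determine every pixel except one corner. The determination is locally unique, and leaves finitely many possibilities within this class (Theorem 2).

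Both results assume exact local solutions. We give no stability estimate.

The local smoothness of the solution at almost every datum, and its first derivative, are known from Vaiter *et al.* [12]. The closest identifiability results we know are continuous. Liimatainen and Lin [9] showed that a nonlinearity can make a source term visible from the boundary, and Liimatainen and Nurminen [10] proved uniqueness of the source in the planar prescribed mean curvature equation. Those results use an infinite-dimensional space of boundary data, whereas one scalar input suffices in Theorem 1. The discrete inverse problem of Curtis and Morrow [2] concerns the conductances of a linear network rather than its sources. Our rank condition is the observability condition of Hermann and Krener [4]. The idea of reaching deep parameters by continuing a response into the complex domain was used for neural networks by Fefferman [3].

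## 2 Preliminaries

Let $\Omega=\{1,\dots,N\}^2$ and $2\le N_1\le N-1$. As in [6], let

$$\Omega_1=\{(i,j)\in\Omega: j\le N_1\},\qquad \Omega_2=\{(i,j)\in\Omega: j\ge N_1\},\qquad\Gamma=\Omega_1\cap\Omega_2 .$$

Put $(\nabla u)_{ij}=(u_{i+1,j}-u_{ij},\,u_{i,j+1}-u_{ij})$, where a difference leaving $\Omega$ is zero. With the Euclidean norm $|\cdot|$, the local total variations are

$$J_1(u)=\sum_{\Omega_1\setminus\Gamma}|\nabla u|,\qquad J_2(u)=\sum_{\Omega_2}|\nabla u| .$$

A term with $i,j<N$ involves three pixels, which form a *stencil* with *apex* $(i,j)$. Every other term is zero or the absolute value of one difference.

Write $\varepsilon=1/\lambda$. For $s=1,2$ and $y\in\mathbb R^{\Omega_s}$, define

$$S_s(y)=\arg\min_{u}\left\{\tfrac12\|u-y\|^2+\varepsilon J_s(u)\right\},\qquad G_s(y)=\lambda\,(y-S_s(y))|_\Gamma .$$

Functions on $\Gamma$ are extended by zero, and $f$ is restricted to $\Omega_s$ where needed. The *response* of $y$ is the map $g\mapsto S_s(y+g)|_\Gamma$ on $\mathbb R^\Gamma$.

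By the Tarski-Seidenberg theorem, $S_s$, the iterates below, and their derivatives are semialgebraic in all arguments, including $\varepsilon$. We use the following standard facts [1].

**Proposition 1.**

*(i) The boundary of a semialgebraic set has measure zero.*

*(ii) For a semialgebraic family of subsets of $\mathbb R^d$, there is $D$ such that each member with empty interior lies in the zero set of a nonzero polynomial of degree at most $D$.*

*(iii) For a semialgebraic map on a subset of $\mathbb R^d$, the values with infinite preimage form a semialgebraic set of dimension less than $d$.*

To obtain (ii), describe the family by signs of finitely many polynomials, and multiply those which do not vanish identically for the given member.

## 3 Interface Response

A *facet* of $u=S_s(y)$ is a maximal set of pixels on which $u$ takes one value. A *junction* is a stencil of $J_s$ whose pixels lie in three different facets, and these facets are then *linked*. The classes of facets under chains of links are *clusters*. A facet is *visible* if some facet of its cluster meets $\Gamma$.

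We first prove two lemmas on an abstract cluster. Let $X$ be a set of $m$ elements with weights $c_x>0$, and equip $\mathbb C^X$ with the bilinear form

$$\langle u,v\rangle=\sum_{x\in X}c_xu_xv_x .$$

We identify linear forms with vectors, and take gradients, by this form. A *triple* is a three-element set $T=\{x_0,x_1,x_2\}\subset X$ with a distinguished apex $x_0$. Its two *forms* are

$$(u_{x_1}-u_{x_0})\pm\mathrm i\,(u_{x_2}-u_{x_0}).$$

For real $u$, their common modulus is denoted by $r_T(u)$. We are given a set of triples such that any two elements of $X$ are joined by a chain of successively intersecting triples. Fix $z\in X$ and put $\ell_0(u)=u_z$.

**Lemma 1.** *For each $x\ne z$, there are a chain $T_1,\dots,T_k$ with $z\in T_1$, $x\in T_k$, and a form $\ell_j$ of each $T_j$, such that*

*(i) $\langle\ell_j,\ell_{j-1}\rangle\ne0$ for $1\le j\le k$, and $\langle\ell_j,\ell_l\rangle=0$ for $0\le l<j-1$;*

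*(ii) no form of a triple, other than $\ell_1,\dots,\ell_k$, vanishes identically on $Z=\{\ell_1=\dots=\ell_k=0\}$.*

*Proof.* Take a shortest chain, and put $T_0=\{z\}$, $T_{k+1}=\{x\}$. Then $T_j\cap T_l=\emptyset$ for $|j-l|\ge2$, which gives the second part of (i). Consecutive members share one or two elements. If they share one, the first part of (i) holds for any choice of forms, because all three coefficients of a form are nonzero.

Suppose that $T_j=\{p,q,q'\}$ and $T_{j+1}=\{p',q,q'\}$. Then $T_{j-1}\cap T_j=\{p\}$ and $T_{j+1}\cap T_{j+2}=\{p'\}$. By minimality, no triple contains both $p$ and $p'$. Whatever the apexes are, we can choose $\ell_j$ and $\ell_{j+1}$ proportional to

$$u_p-\alpha u_q-(1-\alpha)u_{q'},\qquad u_{p'}-\beta u_q-(1-\beta)u_{q'},\qquad \alpha,\bar\beta\in\left\{\mathrm i,\ 1+\mathrm i,\ \tfrac{1+\mathrm i}2\right\}.$$

The bilinear product of these two forms is $\alpha\beta/c_q+(1-\alpha)(1-\beta)/c_{q'}$. Both terms have arguments in $[-\pi/4,\pi/4]$, so it is nonzero. This proves (i).

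Call each such union $T_j\cup T_{j+1}$ a block, and let each remaining triple of the chain be a block by itself. Consecutive blocks share one element, and other pairs of blocks are disjoint. On a block, a vector $u\in Z$ is a complex affine image of a fixed configuration of distinct points; for the block above it is $(\alpha,\beta,1,0)$. The scale factors of the blocks and the values off the chain are arbitrary.

Let a form $\ell$ of a triple $T$ vanish on $Z$. Then $T$ lies in the union of the blocks. Let $B_1,\dots,B_e$ be a shortest run of consecutive blocks covering $T$.

If $e>1$, the disjoint sets $B_1\setminus B_2$ and $B_e\setminus B_{e-1}$ both meet $T$. One of them, say the first, meets it in exactly one element. Choose $u\in Z$ nonconstant on $B_1$ and zero on $B_2,\dots,B_e$. Exactly one value of $u$ on $T$ is nonzero, so $\ell(u)\neq0$, a contradiction.

Thus $T$ lies in one block. Since it cannot contain both $p$ and $p'$, it equals some $T_j$ as a set, and $\ell$ is proportional to $\ell_j$. The apex carries the coefficient of largest modulus, so the apexes agree. The two forms of a triple are not proportional, so $\ell=\ell_j$. $\square$

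Given weights $w_T>0$, define

$$F(u)=u+\sum_Tw_T\operatorname{grad}r_T(u)\quad\text{on}\quad U=\{u\in\mathbb R^X: r_T(u)>0\text{ for all }T\}.\tag{2}$$

The derivative of $F$ is self-adjoint and positive definite. Hence, for $u\in U$, there is an analytic curve $u(t)$, defined for small $t$, with $u(0)=u$ and $F(u(t))=F(u)+t\ell_0$.

**Lemma 2.** *For almost every $u\in U$, we have $W(u):=\det\big(u'(0),\dots,u^{(m)}(0)\big)\ne0$.*

*Proof.* The case $m=1$ is trivial. The set $U$ is connected, being the complement of finitely many subspaces of codimension two, and $W$ is analytic. So it suffices to exclude $W\equiv0$. We show that the complexified curves degenerate to chains of lines which no real hyperplane contains.

*Step 1: The lines.* Take a chain from Lemma 1. For $y\in\mathbb C^X$ and $0\le j\le k$, let $L_j$ be the set of solutions $(u,\sigma_0,\dots,\sigma_j)$ of

$$u+\sum_{l=0}^j\sigma_l\ell_l=y,\qquad \ell_1(u)=\dots=\ell_j(u)=0.\tag{3}$$

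Eliminating $u$ leaves an invertible triangular system for $\sigma_0,\dots,\sigma_{j-1}$, by Lemma 1(i). Thus $L_j$ is a complex line parametrized by $\sigma_j$, along which

$$-\frac{du}{d\sigma_j}\in\ell_j+\operatorname{span}(\ell_0,\dots,\ell_{j-1}).\tag{4}$$

For $j\ge1$, let $P_j$ be the point of $L_j$ with $\sigma_j=0$. It also belongs to $L_{j-1}$.

Call a point of $L_j$ *admissible* if $\sigma_1,\dots,\sigma_{j-1}$ are nonzero and no form of a triple other than $\ell_1,\dots,\ell_j$ vanishes at $u$. The linear map $y\mapsto P_j$ is onto $\{\ell_1=\dots=\ell_j=0\}\times\mathbb C^j$. No other form vanishes identically on this space, by Lemma 1(ii) and the linear independence of $\ell_1,\dots,\ell_k$, which follows from Lemma 1(i).

We may therefore fix a real $y\in U$ such that every $P_j$ is an admissible point of $L_j$, simultaneously for the chains of all $x\ne z$. The point $u=y$ of $L_0$ is also admissible. Hence each line has only finitely many inadmissible points.

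*Step 2: The curves.* For small $\delta>0$ and small $t$, let $u_\delta(t)$ be the solution near $y$ of

$$u+\delta\sum_Tw_T\operatorname{grad}r_T(u)=y+t\ell_0 .$$

By homogeneity, $F(u_\delta(t)/\delta)=(y+t\ell_0)/\delta$. Suppose that $W\equiv0$. Then the components of $u_\delta'$ are analytic functions with identically vanishing Wronskian, so they are linearly dependent. Thus $\langle h_\delta,u_\delta(t)\rangle$ is constant for some real unit vector $h_\delta$. Fix a sequence $\delta\to0$ along which $h_\delta\to h\ne0$. These vectors do not depend on a chain.

Now fix $x\ne z$ and its chain. Choose a form $\ell_T$ of each triple, with $\ell_{T_j}=\ell_j$, and let $\bar\ell_T$ be the other form. We abbreviate the index $T_j$ to $j$. On the real curve, put

$$\sigma_0=-t,\qquad \rho_T=\frac{\ell_T(u)}{r_T(u)},\qquad\sigma_T=\frac{\delta w_T}{2\rho_T}.$$

Since $r_T^2=\ell_T\bar\ell_T$, we have $\operatorname{grad}r_T=\frac12(\rho_T^{-1}\ell_T+\rho_T\bar\ell_T)$. Therefore

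$$\begin{cases}u+\sigma_0\ell_0+\sum_T\sigma_T(\ell_T+\rho_T^2\bar\ell_T)=y,\\ \ell_T(u)=\rho_T^2\,\bar\ell_T(u)&\text{for all }T,\\ 2\sigma_T\rho_T=\delta w_T&\text{for all }T.\end{cases}\tag{5}$$

Let $C_\delta$ be the set of complex solutions of (5). An admissible point of $L_j$ lifts to $C_0$ as follows. Set $\rho_1=\dots=\rho_j=0$. For every other triple, set $\sigma_T=0$ and let $\rho_T$ be either square root of $\ell_T(u)/\bar\ell_T(u)\neq0$.

*Step 3: Local connectedness.* Consider (5), with $\delta$ variable, near such a lift.

For $T\notin\{T_1,\dots,T_j\}$, the last two equations give $\rho_T$ and $\sigma_T$ as holomorphic functions of $(u,\delta)$, with $\sigma_T=0$ at $\delta=0$. If $j=0$, the first equation then determines $u$, and $(\sigma_0,\delta)$ are local coordinates on the solution set.

If $j\ge1$, substitute also $\rho_l=\delta w_l/(2\sigma_l)$ for $1\le l<j$, and

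$$\delta=2\sigma_j\rho_j/w_j.$$

There remain $m+j$ equations for $(u,\sigma_0,\dots,\sigma_{j-1})$, with parameters $(\sigma_j,\rho_j)$. At $\rho_j=0$ they are the invertible linear system (3). By the implicit function theorem, $(\sigma_j,\rho_j)$ are local coordinates. Where $\sigma_j\ne0$, so are $(\sigma_j,\delta)$.

Consequently, each lift has arbitrarily small coordinate bidiscs in which $C_\delta$ is a nonempty connected smooth curve for all small $\delta\ne0$. At a lift of $P_j$ this curve is the annulus $\sigma_j\rho_j=\delta w_j/2$, and elsewhere it is a disc.

*Step 4: Continuation.* Call a lift *marked* if $\langle h_\delta,u\rangle$ is constant on this local curve for all sufficiently small $\delta$ in our sequence. By the identity theorem, the definition does not depend on the bidisc, and two sufficiently close lifts are either both marked or both unmarked.

The lift with $u=y$, $\sigma_0=0$ and $\rho_T=\ell_T(y)/r_T(y)$ is marked, since its local curves contain real arcs of $u_\delta$. From there, move along $L_0$ to $P_1$, then along $L_1$ to $P_2$, and so on, finally entering $L_k$. We can avoid the finitely many inadmissible points on the way and choose the square roots continuously. Then every lift along the path is marked.

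Letting $\delta\to0$ in the discs shows that $\langle h,u\rangle$ is constant on each $L_j$. By (4) and induction, $\ell_j(h)=0$ for $0\le j\le k$. Thus $h_z=0$, and $h$ is constant on each $T_j$ because it is real. It follows that $h_x=0$. Since $x$ was arbitrary, $h=0$, a contradiction. $\square$

Let $\partial_z$ denote differentiation with respect to the datum at the pixel $z$.

**Theorem 1.** *Let $\lambda>0$ and $s\in\{1,2\}$. For almost every $y\in\mathbb R^{\Omega_s}$, the map $S_s$ is analytic with fixed facets near $y$, and the following holds at every pixel $z\in\Omega_s$. Let the cluster containing $z$ have $m$ facets, and let $M(y')\in\mathbb R^m$ list the means of $y'$ over them. Then, for $y'$ near $y$,*

$$\big(S_s(y')_z,\ \partial_zS_s(y')_z,\ \dots,\ \partial_z^{m-1}S_s(y')_z\big)=\Theta(M(y')),$$

*where $\Theta$ is an analytic diffeomorphism between open subsets of $\mathbb R^m$.*

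*Proof.* Partition $\mathbb R^{\Omega_s}$ according to the signs of all differences between values of $S_s(y)$. There are finitely many parts, each semialgebraic. By Proposition 1(i), it suffices to work in the interior of one part.

There the facets are fixed, and $S_s(y')$ minimizes the energy among functions constant on them. On this subspace, every term of $J_s$ other than a junction is linear near $S_s(y')$. Hence the energy is locally analytic and splits into a sum over the clusters.

Let $X$ be the cluster containing $z$, with the facet of $z$ as its distinguished element. Let $c_x$ be the number of pixels in the facet $x$. Each junction defines a triple, and we take $w_T$ to be $\varepsilon$ times the number of junctions defining $T$. The values $u\in\mathbb R^X$ of the solution satisfy

$$F(u)=M(y')-e,\tag{6}$$

where the constant vector $e$ comes from the linear terms. So $u$ is an analytic function of $M(y')$. Adding $t$ at the pixel $z$ adds $t\ell_0$ to $M(y')$, which proves the factorization through an analytic map $\Theta=(\Theta_0,\dots,\Theta_{m-1})$.

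Since $DF^{-1}$ is self-adjoint, $D\Theta_0\,h=\langle\ell_0,DF^{-1}h\rangle=\langle u'(0),h\rangle$. Differentiating $k$ times in the direction $\ell_0$ gives

$$D\Theta_k\,h=\langle u^{(k+1)}(0),h\rangle .$$

Thus $D\Theta$ is invertible wherever $W(u)\ne0$. By (6), the map $y'\mapsto u$ is a submersion, so Lemma 2 gives $W(u)\neq0$ for almost every $y'$. $\square$

**Corollary 1.** *Almost every $y\in\mathbb R^{\Omega_s}$ has a neighborhood $O$ such that the following statements are equivalent for $y',y''\in O$.*

*(i) The responses of $y'$ and $y''$ agree near $g=0$.*

*(ii) The data $y'$ and $y''$ have the same mean on each visible facet.*

*(iii) The solutions $S_s(y')$ and $S_s(y'')$ agree on each visible facet.*

*Moreover, if the response can be recovered from the value of a continuous map $O\to\mathbb R^d$, then $d$ is at least the number $\nu$ of visible facets.*

*Proof.* Equation (6), applied to each visible cluster, shows that (ii) is equivalent to (iii) and implies (i). Theorem 1, applied to one interface pixel of each such cluster, shows that (i) implies (ii).

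For the last assertion, add arbitrary small constants to $y$ on the visible facets. The continuous map is injective on this $\nu$-dimensional family, so $d\ge\nu$ by invariance of domain. $\square$

## 4 Interface Messages

In Theorem 1 the interface datum is varied freely. We now show that the data chosen by the algorithms can serve the same purpose. Written in terms of the scaled interface corrections $a,b\in\mathbb R^\Gamma$, the algorithms of [6] are as follows.

**Algorithm: Block Gauss-Seidel.** Set $a^{(0)}=0$. For $n=0,1,\dots$,

$$b^{(n+1)}=G_1(f-\varepsilon a^{(n)}),\qquad a^{(n+1)}=G_2(f-\varepsilon b^{(n+1)}).$$

**Algorithm: Relaxed Block Jacobi.** Set $a^{(0)}=b^{(0)}=0$. For $n=0,1,\dots$,

$$b^{(n+1)}=\frac{b^{(n)}+G_1(f-\varepsilon a^{(n)})}2,\qquad a^{(n+1)}=\frac{a^{(n)}+G_2(f-\varepsilon b^{(n)})}2.$$

The *transcript* of $n$ iterations is

$$\Phi_n(f)=\big(f|_\Gamma,\,a^{(1)},b^{(1)},\dots,a^{(n)},b^{(n)}\big).$$

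Let $\mathcal H$ be the set of images in which any two horizontally or vertically adjacent pixels differ by more than $8\varepsilon$. Its components are open convex sets, distinguished by the signs of these differences.

At each pixel, a subgradient of $J_s$ is bounded by the number of differences in $J_s$ involving that pixel. Hence all iterates lie in the boxes $|a_i|\le3$, $|b_i|\le1$. For any $a,b$ in these boxes, $S_1(f-\varepsilon a)$ and $S_2(f-\varepsilon b)$ differ from $f$ by at most $4\varepsilon$ at each pixel. If $f\in\mathcal H$, their differences between adjacent pixels therefore have the same signs as those of $f$. Thus the local solutions are analytic in $(f,a,b)$, and the one-difference terms of $J_s$ are linear.

The pixel $(N,N)$ enters $J_2$ only through linear terms, so on a component of $\mathcal H$ the transcript does not depend on $f_{NN}$. Likewise, $(N,N_1)$ enters $J_1$ only through a linear term. Hence $a_N$ has no effect on $b$, and $b_N$ is a constant $\pm1$ in the Gauss-Seidel algorithm. From now on we omit the coordinate $a_N$, and also $b_N$ in the Gauss-Seidel case.

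**Lemma 3.** *For each $D\ge1$ there is $n_1$, depending only on $N$ and $D$, with the following property. For either algorithm and almost every $f\in\mathcal H$, no nonzero polynomial of degree at most $D$ vanishes at all of $a^{(1)},\dots,a^{(n_1)}$, and none vanishes at all of $b^{(1)},\dots,b^{(n_1)}$.*

*Proof. Step 1: Reduction to one image.* Fix a component of $\mathcal H$, and replace the one-difference terms by the corresponding linear functions. Let $\mathcal G$ be the connected open set of images that are nonconstant on every stencil. Define the local solutions by the equation $u=y-\varepsilon\nabla J_s(u)$, where $\nabla J_s$ is the Euclidean gradient. The iterates remain in their boxes, so they are all analytic in $(f,\varepsilon)$ on a common neighborhood of $\mathcal G\times\{0\}$.

It suffices to find one $f\in\mathcal G$ for which, for small $\varepsilon>0$, neither infinite sequence lies on a hypersurface of degree at most $D$. Indeed, each sequence then has finitely many terms whose interpolation determinant, for polynomials of degree at most $D$, is nonzero. Some Taylor coefficient of this determinant at $\varepsilon=0$ is a nonzero analytic function on $\mathcal G$. So the determinant is nonzero for some image with the prescribed signs and arbitrarily small $\varepsilon>0$.

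The iterates are unchanged when $f$ and $\varepsilon$ are multiplied by the same positive number. The determinant is therefore nonzero somewhere on the given component, and hence almost everywhere on it. There are finitely many components and finitely many choices of $N_1$, which gives $n_1$.

*Step 2: The image.* Let columns $N_1$ and $N_1+1$ of $f$ both be $(0,1,0,1,\dots)$. Let column $N_1-1$ have values near $3$, and put

$$\alpha_i=f_{i+1,N_1-1}-f_{i,N_1-1},\qquad\beta_i=f_{i,N_1}-f_{i,N_1-1},\qquad \kappa_i=\frac{\alpha_i^2}{(\alpha_i^2+\beta_i^2)^{3/2}}$$

for $i<N$. Choose the small nonzero numbers $\alpha_i$ successively so that the $\kappa_i$ are algebraically independent over $\mathbb Q$. Complete $f$ to an element of $\mathcal G$, and let $K=\operatorname{diag}(\kappa_i)$.

With respect to the values on $\Gamma$, the Hessians of $J_1$ and $J_2$ at $f$ are $\operatorname{diag}(K,0)$ and $\operatorname{diag}(I,0)$. The corresponding gradients $b^\circ$ and $a^\circ$ satisfy $|a_i^\circ|\in\{1,2\}$ for $i<N$, while every $|b_i^\circ|$ is close to $1$.

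For small $\varepsilon$, the implicit function theorem gives a fixed point $(a^*,b^*)=(a^\circ,b^\circ)+O(\varepsilon)$. Let $\xi=a-a^*$ for Gauss-Seidel and $\xi=(a-a^*,b-b^*)$ for Jacobi. Then

$$\xi^{(n+1)}=A\xi^{(n)}+q(\xi^{(n)}),$$

where $A$ and $q$ have the following form.

* For Gauss-Seidel, $A=\varepsilon^2(K+O(\varepsilon))$ and $q(\xi)=O(\varepsilon^3|\xi|^2)$. The eigenvalues are $\varepsilon^2(\kappa_i+O(\varepsilon))$.
* For Jacobi, $A=\frac12(I-\varepsilon B_\varepsilon)$ and $q(\xi)=O(\varepsilon^2|\xi|^2)$. Here $B_\varepsilon$ is block off-diagonal, and $B_0$ maps $(a_i,b_i)$ to $(b_i,\kappa_ia_i)$ and annihilates $b_N$. The eigenvalues of $A$ are $\frac12$ and $\frac12(1\pm\varepsilon\omega_i)$, with $\omega_i=\sqrt{\kappa_i}+O(\varepsilon)$.

Denote the eigenvalues by $\mu_j$, the largest by $\bar\mu$ and the smallest by $\underline\mu$. For small $\varepsilon>0$ they are simple and positive, and

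$$\bar\mu^{\,d+1}<\underline\mu^{\,d}\qquad(0\le d\le D).\tag{7}$$

For each $d\le D$, the products $\mu^\gamma$ over multi-indices with $|\gamma|=d$ are also distinct. For Gauss-Seidel this follows directly from the choice of the $\kappa_i$. For Jacobi, suppose that

$$\prod_i(1+\varepsilon\omega_i)^{k_i}(1-\varepsilon\omega_i)^{k_i'}=1$$

for fixed integers $k_i,k_i'$ and arbitrarily small $\varepsilon>0$. The first order term gives $\sum(k_i-k_i')\sqrt{\kappa_i}=0$, so $k_i=k_i'$. The second order term then gives $\sum k_i\kappa_i=0$, so all these integers vanish. Only finitely many choices of exponents are relevant, which proves distinctness.

Finally, the eigenvectors can be chosen to converge to a basis as $\varepsilon\to0$. Up to nonzero factors, the limiting coordinates of $\xi^{(0)}$ in this basis are $a_i^\circ$ for Gauss-Seidel, and $b_i^\circ\pm\sqrt{\kappa_i}\,a_i^\circ$ and $b_N^\circ$ for Jacobi. None is zero, since the $\kappa_i$ are small.

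*Step 3: The orbit.* Use the maximum norm in the eigenbasis. In both cases $|q(\xi)|\le C\varepsilon\bar\mu|\xi|^2$, so $|\xi^{(n)}|\le C\bar\mu^{\,n}$ uniformly for small $\varepsilon$. The ratio $\bar\mu/\underline\mu$ is bounded and $\bar\mu^2/\underline\mu\le3/4$. Therefore

$$\zeta:=\xi^{(0)}+\sum_{n\ge0}A^{-n-1}q(\xi^{(n)})=\xi^{(0)}+O(\varepsilon),\qquad \xi^{(n)}=A^n\zeta+O(\bar\mu^{\,2n}).$$

Fix $\varepsilon$ so small that no coordinate of $\zeta$ vanishes.

Up to a shift of the index, each of the sequences $a^{(n)}$ and $b^{(n)}$ has the form $x^{(n)}=x^*+L\xi^{(n)}+O(|\xi^{(n)}|^2)$ with $L$ surjective. For $b$ in the Gauss-Seidel case, $L=-\varepsilon(K+O(\varepsilon))$, and in the other cases $L$ is a coordinate projection.

Let $P\neq0$ have degree at most $D$, and let $P_d$ be its lowest nonzero homogeneous part at $x^*$. Then $P_d(L\xi)=\sum_{|\gamma|=d}p_\gamma\xi^\gamma$ is a nonzero polynomial, and

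$$P(x^{(n)})=\sum_{|\gamma|=d}p_\gamma\zeta^\gamma(\mu^\gamma)^n+O\big(\bar\mu^{\,(d+1)n}\big).$$

The nonzero term with the largest $\mu^\gamma$ dominates the other terms and, by (7), the remainder. Hence $P(x^{(n)})\ne0$ for large $n$. $\square$

**Theorem 2.** *There is $n_0$, depending only on $N$, such that for every $\lambda>0$, either algorithm, and almost every $f\in\mathcal H$, the following statements hold.*

*(i) The derivative $D\Phi_{n_0}(f)$ has rank $N^2-1$. Two images near $f$ have the same transcript $\Phi_{n_0}$ if and only if they agree outside $(N,N)$.*

*(ii) The images $f'\in\mathcal H$ with $\Phi_{n_0}(f')=\Phi_{n_0}(f)$ have only finitely many different restrictions to $\Omega\setminus\{(N,N)\}$.*

*Proof.* Let $z=(1,N_1)$. For $f\in\mathcal H$ and $h\in\mathbb R^\Omega$, define on the two boxes the analytic functions

$$\psi_1(a)=\big(DS_1(f-\varepsilon a)\,h|_{\Omega_1}\big)_z,\qquad \psi_2(b)=\big(DS_2(f-\varepsilon b)\,h|_{\Omega_2}\big)_z .$$

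Their zero sets form semialgebraic families with parameters $(f,h,\varepsilon)$. Choose a common $D$ by Proposition 1(ii), and set $n_0=n_1+1$ with $n_1$ from Lemma 3.

Let $f$ satisfy the conclusion of Lemma 3, and suppose that $D\Phi_{n_0}(f)h=0$. Then $h|_\Gamma=0$, and the recorded iterates have derivative zero in the direction $h$. Each value of $G_s$ computed during these iterations is a linear combination of recorded iterates. Differentiating it gives

$$\psi_1(a^{(n)})=\psi_2(b^{(n)})=0\qquad(1\le n\le n_1).$$

By the choice of $D$, both zero sets have nonempty interior. Hence $\psi_1\equiv0$ and $\psi_2\equiv0$.

Let $y_s$ be the local datum at the center of the corresponding box. On a component of $\mathcal H$, it is a fixed translate of $f|_{\Omega_s}$, and $S_s$ is a local diffeomorphism there. So, for almost every $f$, Theorem 1 applies at $y_s$ and the values of $S_s(y_s)$ are distinct. Every stencil is then a junction. The cluster of $z$ consists of the pixels of $\Omega_1\setminus\{(N,N_1)\}$ for $s=1$, and of $\Omega_2\setminus\{(N,N)\}$ for $s=2$.

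All derivatives of $\psi_s$ in the coordinate $z$ vanish. This says that $D\Theta$ annihilates the restriction of $h$ to the cluster, so $h$ vanishes on both clusters. These cover $\Omega\setminus\{(N,N)\}$. Since the transcript is locally independent of $f_{NN}$, the statement (i) follows.

On each component of $\mathcal H$, the transcript factors through a semialgebraic map on an open subset of $\mathbb R^{N^2-1}$. Let $E$ be the set of values with infinite preimage under one of these finitely many maps. By Proposition 1(iii), $\dim E<N^2-1$. Each map is an immersion almost everywhere, so its preimage of $E$ has empty interior and hence measure zero. This proves the statement (ii). $\square$

Since $\Phi_n$ has at most $(2n+1)N$ entries, at least about $N/2$ iterations are necessary in Theorem 2. We do not know the least possible $n_0$.

## 5 Examples

We first compare three regularizers. If $|\nabla u|$ is replaced by $\frac12|\nabla u|^2$, then $S_s$ is linear. The response of $y$ is determined by $S_s(y)|_\Gamma$, and the entire transcript by $f|_\Gamma$, $S_1(f)|_\Gamma$ and $S_2(f)|_\Gamma$.

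If the Euclidean norm is replaced by the $\ell^1$ norm, then the junction terms are also locally linear. Near almost every datum, the response depends only on the means of the facets meeting $\Gamma$. On a component of $\mathcal H$, all the corrections are independent of $f$. Table 1 collects the resulting counts.

| regularizer | response of $\Omega_1$ | transcript |
|---|---|---|
| quadratic | $N$ | at most $3N$ |
| anisotropic total variation | $N$ | $N$ |
| isotropic total variation | $NN_1$ | $N^2-1$ |

**Table 1** Number of independent real parameters seen at the interface. The response is taken near almost any datum whose local solution has distinct values. The transcript is taken near almost any $f\in\mathcal H$, after sufficiently many iterations.

Next, visibility of a whole subdomain in Corollary 1 does not require high contrast. Take $\lambda=7$, the value used in the experiments of [6]. Let $u$ have distinct values within $1/100$ of $1/2$, and put $y=u+\varepsilon\nabla J_1(u)$. Each entry of $\nabla J_1(u)$ is at most $2+\sqrt2$ in modulus, so $0<y<1$, and $S_1(y)=u$. These data form an open set on which all $NN_1$ pixels are visible facets.

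Finally, "finitely many" in Theorem 2(ii) cannot in general be replaced by "one". Let $N_1\le N-2$, let the adjacent pixels of $f$ differ by more than $10\varepsilon$, and let $f_{NN}$ exceed both of its neighbors. Move $f_{NN}$ far below them and add $2\varepsilon$ to each of the two. The new image lies in $\mathcal H$. In the optimality condition at each neighbor, the addition cancels the change of sign of the linear term. All local solutions are therefore unchanged outside $(N,N)$, and the two images have the same transcript. We do not know whether an ambiguity can occur far from this corner on a set of positive measure.
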